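\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Intermittent Pulling with Multiscale Compensation:\\ The Optimal Rate for Non-Convex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Downloading the global model is a major cost in Federated Learning. In the PRLC method of Wang et al., each of $P$ workers pulls the model with probability $r$ per iteration. Its non-convex guarantee assumes identically distributed (IID) data and bounded gradients. We remove both assumptions and reach the optimal rate with a new method, Pulling Reduction with Multiscale Compensation (PRMC), which keeps the same pulling process. For $r\ge\max\{1/P,1/T\}$, its expected squared gradient norm after $T$ iterations is at most a constant times
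\[
\frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{PT}}+\Big(\frac{L\Delta\sigma}{\sqrt{rP}\,T}\Big)^{2/3}+\frac{\delta\Delta}{r\sqrt P\,T}.
\]
Here $L$ is the smoothness, $\Delta$ the initial gap, $\sigma^2$ the variance and $\delta\le L\sqrt P$ the second-order heterogeneity. The gradients of different workers may differ by any amount. We prove two further results. First, this rate, capped at $L\Delta$, is optimal up to a universal constant among all randomized algorithms with as many pulls, even if pulls are adaptive and of unlimited size. Second, we give matching upper and lower bounds for PRLC itself. They show that its third term is larger than the optimal one by a factor $P^{1/3}$.
\end{abstract}

\section{Introduction}
In Federated Learning, many workers train one model by pushing stochastic gradients to a server and pulling the model back. Every pull has a fixed cost in latency and energy, which compression cannot remove. It is therefore natural to ask how fast training can be when pulls are rare.

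Wang et al.~\cite{prlc} proposed Pulling Reduction with Local Compensation (PRLC). Each worker pulls with probability $r$ and otherwise takes a local step. Their main theorem assumes IID data and stochastic gradients of norm at most $G$. For step sizes with $2L\eta+8L^2\eta^2(1-r)(2-r)/r^2\le1$, it states
\begin{equation}\label{eq:old}
\frac1T\sum_{t=1}^T\E\|\nabla F(\omega_t)\|^2\le\frac{2\Delta}{\eta T}+\frac{2L\eta\sigma^2}{P}+\frac{4L^2\eta^2(1-r)(2-r)}{r^2}\Big(G^2+\frac{2\sigma^2}{P}\Big).
\end{equation}
They leave non-IID data open. A stronger benchmark with the same number of pulls is mini-batch SGD synchronized every $1/r$ iterations. Its error has order
\begin{equation}\label{eq:mb}
\frac{L\Delta}{rT}+\sqrt{\frac{L\Delta\sigma^2}{PT}}.
\end{equation}
The better of this method and single-worker SGD is essentially optimal when workers communicate in synchronized rounds~\cite{thesis}.

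We show that random pulling can beat \eqref{eq:mb} by a polynomial factor. Since pulls are staggered, a very recent model is known to a few workers, and an older model is known to many. Our method writes the current gradient as a telescoping sum of gradient differences over dyadic time scales. Small teams of workers estimate the short, recent differences, and large teams estimate the long, old ones. The server can then take many steps between two pulls of a typical worker.

We make three contributions.
\begin{itemize}
\item We propose PRMC and bound its error without bounded gradients or IID data (Theorems~\ref{th:main} and~\ref{th:rate}).
\item We prove a matching lower bound, with no logarithmic loss, for every pulling rule (Theorem~\ref{th:lower}). This gives the minimax rate for non-IID data when $r\ge\max\{1/P,1/T\}$, and for IID data at every $r$.
\item For unmodified PRLC, we replace $G^2/r^2$ in \eqref{eq:old} by $\sigma^2/r$ and show that the resulting rate is sharp (Theorems~\ref{th:prlc} and~\ref{th:prlclow}).
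\end{itemize}

Section~\ref{s:rel} reviews earlier work, and Section~\ref{s:pre} fixes the setting. Section~\ref{s:met} contains the method and the theorems. Section~\ref{s:eval} compares complexities, and Section~\ref{s:con} concludes. Deferred proofs are in the appendices.

\section{Related Work}\label{s:rel}
Local SGD is the closest relative of PRLC. With period $1/r$ and IID data, its non-convex bound has a drift term of order $L^2\eta^2\sigma^2/r$~\cite{kol}. Theorem~\ref{th:prlc} adapts this type of analysis to PRLC. Our lower bound for PRLC borrows the piecewise quadratic used against Local SGD in~\cite{wood20,glas}. SCAFFOLD with full participation~\cite{scaf} attains \eqref{eq:mb}, as does SGD with delay $1/r$~\cite{stich}. LAG~\cite{lag} selects the pulling workers adaptively, and our lower bound allows such rules.

Recursive gradient differences come from SARAH and SPIDER~\cite{sarah,spider}, and we use the descent inequality in the form of~\cite{page}. Such differences were arranged on a binary tree in private optimization~\cite{asi,arora}. Second-order heterogeneity is used in~\cite{scaf,khaled}. Variance-reduced federated methods exploit it under client sampling~\cite{patel,oko}, but they evaluate one sample at two points and need smooth sample losses. We assume only bounded variance. What is new in PRMC is that every scale recruits its own team from the random pulls, and all scales run concurrently within one gradient per worker per iteration.

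Our lower bounds start from the chain function and soft projection of Carmon et al.~\cite{carmon}. Arjevani et al.~\cite{arj} introduced the idea of putting all the noise on the next link of the chain. Our ancestor relation follows the graph oracle model~\cite{graph}, except that the graph may be chosen adaptively. Splitting a chain into odd and even links is due to~\cite{as}, and parallel copies of a chain appear in~\cite{spider}. The closest lower bounds are those of Woodworth~\cite{thesis} for synchronized rounds and Tyurin~\cite{tyurin} for a sparsified downlink. The latter concerns zero-respecting methods and loses logarithmic factors; it limits lucky workers by requiring several coordinates for each advance. In a similar spirit, our oracle reveals a fixed fraction of a hidden vector at each query.

\section{Preliminaries}\label{s:pre}
There are $P\ge2$ workers, who all know a starting point $\omega_1\in\R^d$. We seek an approximate stationary point of
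\[
F(\omega)=\frac1P\sum_{i=1}^Pf_i(\omega),
\]
where $f_i$ is the differentiable loss of worker $i$. Norms are Euclidean. The symbols $\preceq,\succeq,\asymp$ hide universal constants only. Throughout, $L,\Delta,\sigma>0$, $\delta\ge0$ and $0<r\le1$.

\begin{assumption}[smoothness]\label{a1}
$\nabla F$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[bounded gap]
$F(\omega_1)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}[unbiased gradient, bounded variance]\label{a3}
A query of worker $i$ at $\omega$ returns $g_i(\omega;\xi)$ for a fresh independent sample $\xi$, where $\E g_i(\omega;\xi)=\nabla f_i(\omega)$ and $\E\|g_i(\omega;\xi)-\nabla f_i(\omega)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[second-order heterogeneity]\label{a4}
For all $x,y$,
\[
\frac1P\sum_{i=1}^P\|\nabla(f_i-F)(x)-\nabla(f_i-F)(y)\|^2\le\delta^2\|x-y\|^2 .
\]
\end{assumption}

If every $f_i$ is $L$-smooth, Assumption~\ref{a4} holds with $\delta=L$. We call an instance \emph{IID} if all workers have the same oracle. Then $f_i=F$ and $\delta=0$. The first two assumptions imply $\|\nabla F(\omega_1)\|^2\le2L\Delta$. We abbreviate
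\[
A=\frac{L\Delta}{T},\quad U=\sqrt{\frac{A\sigma^2}{P}},\quad W=\Big(\frac{A^2\sigma^2}{rP}\Big)^{1/3},\quad V=\frac{\delta\Delta}{r\sqrt P\,T},\quad S=\sqrt{A\sigma^2}.
\]
On IID instances, SGD on one worker has error $\preceq A+S$~\cite{gl} and needs no pulls.

\paragraph{Pulling algorithms.} In iteration $t=1,\dots,T$, each worker $i$ makes one query, named $(t,i)$, and pushes the answer. Then a set $\mathcal S_t$ of workers pulls. The \emph{ancestors} of $(t,i)$ are the earlier queries of worker $i$, together with all queries of iterations $1,\dots,\tau$, where $\tau<t$ is the last iteration in which $i$ pulled, if there is one. This relation is transitive.

The point queried at $(t,i)$ may be any measurable function of a shared random seed, of $\mathcal S_1,\dots,\mathcal S_{t-1}$, and of the answers to its ancestors. The set $\mathcal S_t$ may depend on the seed and all answers so far. The output $\hat\omega$ is treated as a query at time $T+1$ that has all other queries as ancestors. The algorithm \emph{has ratio $r$} if its number of pulls $Q=\sum_t|\mathcal S_t|$ satisfies $\E Q\le rPT$ on every instance. Its \emph{error} is $\E\|\nabla F(\hat\omega)\|^2$.

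\section{Method and Analysis}\label{s:met}
Algorithm~\ref{alg} describes PRMC. Fix a positive integer $h$, and group the iterations into \emph{phases} $k=0,1,\dots$ of length $8h$. The server holds the model $x_k$ during phase $k$.

For each level $j\ge0$ and each multiple $a\ge0$ of $2^j$ there is a \emph{task} $(j,a)$. It runs during phases $a,\dots,a+2^j-1$ and produces a vector $D_{j,a}$. Let $n_j=h2^{\lfloor j/2\rfloor}$.
\begin{itemize}
\item If $a=0$, the target of the task is $\nabla F(x_0)$. Its team consists of all workers, and each computes $n_j$ stochastic gradients at $x_0$. Their overall average is $D_{j,0}$.
\item If $a>0$, let $a'$ be the largest multiple of $2^{j+1}$ strictly below $a$. The target is $\nabla F(x_a)-\nabla F(x_{a'})$. The team is recruited during the first half of the task. Each member averages $n_j$ stochastic gradients at $x_a$ and subtracts the average of $n_j$ others at $x_{a'}$. The team average of these differences is $D_{j,a}$, with $D_{j,a}=0$ if the team is empty.
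\end{itemize}
A fixed timetable reserves $2n_j$ iterations in the second half of each task, and no iteration is reserved twice (Lemma~\ref{l:time}). Recruiting uses the weights
\[
w_j=\frac1{24}\Big(2^{-j/2}+\min\{\theta_j,1/\theta_j\}^{1/2}\Big),\qquad\theta_j=rh2^j .
\]
Summing three geometric series gives $\sum_jw_j\le\frac18(1-2^{-1/2})^{-1}<\frac12$. For $2^j\le k+1$, the last level-$j$ task completed by the end of phase $k$ starts at
\[
a_j(k)=2^j\big(\lfloor(k+1)/2^j\rfloor-1\big).
\]

\begin{algorithm}[htbp]
\caption{Distributed SGD with PRMC}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0=\omega_1$, ratio $r$, integer $h$, step size $\gamma$, and $K=\lfloor T/(8h)\rfloor$
\FOR{$k=0$ \textbf{to} $K-1$}
\FOR{each of the $8h$ iterations of phase $k$}
\STATE If the iteration is reserved for a task, each member of its team computes and pushes the next stochastic gradient that the task needs.
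\STATE Each worker independently pulls with probability $r$. For each pull, the server independently draws level $j$ with probability $w_j$, and no level with the remaining probability. If the running task $(j,a)$ has $a>0$ and is in its first half, the worker receives $x_a,x_{a'}$ and joins its team.
\ENDFOR
\STATE $v_k=\sum_{j:\,2^j\le k+1}D_{j,a_j(k)}$ and $x_{k+1}=x_k-\gamma v_k$.
\ENDFOR
\STATE \textbf{Output:} $\hat\omega$ drawn uniformly from $x_0,\dots,x_{K-1}$
\end{algorithmic}
\end{algorithm}

A pull transfers at most two models, and less than one on average. So PRMC downloads no more models in expectation than PRLC.

\subsection{Analysis of PRMC}
Define
\[
\psi(\theta)=\Big(e^{\min\{\theta^{3/2},\,\theta^{1/2}\}/6}-1\Big)^{-1/2},\qquad
C_1=\max\Big\{2\sum_{j\ge0}2^je^{-2^{j/2}/12},\ 8\int_0^\infty\psi(\theta)\,d\theta\Big\}.
\]
The function $\psi$ is decreasing. It is $O(\theta^{-3/4})$ near zero and decays faster than any power at infinity. Hence $C_1$ is a finite universal constant, and $C_1\ge1$.

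\begin{theorem}[non-convex objective, non-IID data]\label{th:main}
Let Assumptions~\ref{a1}--\ref{a4} hold, with $h\ge1/(rP)$ and $T\ge8h$. Put $\Lambda=C_1\big(L+\delta/(rh\sqrt P)\big)$ and $\gamma=1/(2\Lambda)$. Then PRMC satisfies
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla F(x_k)\|^2\preceq\frac{hL\Delta}{T}+\frac{\delta\Delta}{r\sqrt P\,T}+\frac{\sigma^2}{Ph}+\frac{\sigma^2}{rPh^2}.
\]
\end{theorem}

\begin{proof}
Every $\nabla f_i$ is Lipschitz, so all second moments below are finite. Put
\[
X^2=\sum_{k<K}\E\|x_{k+1}-x_k\|^2,\qquad
c_j=\frac{2\delta}{\sqrt P}\psi(\theta_j)+Le^{-2^{j/2}/12},\qquad
\nu^2=\frac{4\sigma^2}{Ph}\Big(1+\frac6{rh}\Big).
\]
Let $\varepsilon_{j,a}$ be $D_{j,a}$ minus its target. By Lemma~\ref{l:time} the targets telescope, so $v_k-\nabla F(x_k)=\sum_j\varepsilon_{j,a_j(k)}$. Lemma~\ref{l:task} gives
\begin{equation}\label{eq:task}
\E\|\varepsilon_{j,a}\|^2\le c_j^2\,\E\|x_a-x_{a'}\|^2+2^{-\lfloor j/2\rfloor}\nu^2,
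\end{equation}
where the first term is absent if $a=0$.

Fix $j$. Each level-$j$ task is used for at most $2^j$ values of $k$. Since $a-a'\le2^{j+1}$,
\[
\|x_a-x_{a'}\|^2\le2^{j+1}\sum_{l=a'}^{a-1}\|x_{l+1}-x_l\|^2 ,
\]
and each $l$ lies in at most two of the level-$j$ intervals $[a',a)$. Therefore
\[
\sum_{2^j-1\le k<K}\E\|\varepsilon_{j,a_j(k)}\|^2\le4^{j+1}c_j^2X^2+2^{-\lfloor j/2\rfloor}K\nu^2 .
\]
Monotonicity gives $\theta_j\psi(\theta_j)\le2\int_{\theta_j/2}^{\theta_j}\psi$, so $\sum_j2^{j+1}c_j\le\Lambda$. Also $\sum_j2^{-\lfloor j/2\rfloor/2}<7$. We add the levels by Minkowski's inequality, which needs no independence between them:
\begin{equation}\label{eq:err}
\Big(\sum_{k<K}\E\|v_k-\nabla F(x_k)\|^2\Big)^{1/2}\le\Lambda X+7\nu\sqrt K .
\end{equation}
Smoothness, the identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ and $\gamma\le1/(2L)$ give
\[
F(x_{k+1})\le F(x_k)-\frac\gamma2\|\nabla F(x_k)\|^2-\frac1{4\gamma}\|x_{k+1}-x_k\|^2+\frac\gamma2\|v_k-\nabla F(x_k)\|^2 .
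\]
Summing over $k$ and using \eqref{eq:err},
\[
\frac\gamma2\sum_{k<K}\E\|\nabla F(x_k)\|^2\le\Delta+\Big(\gamma\Lambda^2-\frac1{4\gamma}\Big)X^2+49\gamma K\nu^2 .
\]
The coefficient of $X^2$ is zero. So the average is at most $4\Lambda\Delta/K+98\nu^2$, and $K\ge T/(16h)$ finishes the proof.
\end{proof}

\begin{theorem}[convergence rate]\label{th:rate}
Let Assumptions~\ref{a1}--\ref{a4} hold. Set $h=\lceil\max\{U/A,\,W/A,\,1/(rP)\}\rceil$. Return $\omega_1$ if $8h>T$ or $V>L\Delta$, and otherwise run PRMC as in Theorem~\ref{th:main}. Then
\[
\E\|\nabla F(\hat\omega)\|^2\preceq\min\Big\{L\Delta,\ A+U+W+V+\frac A{rP}\Big\}.
\]
\end{theorem}
\begin{proof}
We have $\sigma^2/(Ph)\le U\le hA$ and $\sigma^2/(rPh^2)\le W\le hA$. If PRMC is run, its error is therefore $\preceq hA+V\le2L\Delta$. If $\omega_1$ is returned, the error is at most $2L\Delta\le16(hA+V)$. Finally, $hA\le A+U+W+A/(rP)$.
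\end{proof}

\textbf{Discussion.} Note that $W=(A/r)^{1/3}U^{2/3}$, and that $V\le A/r$ when $\delta\le L\sqrt P$. In this range the rate is never worse than \eqref{eq:mb}. For $\delta\le L$ it is better by an unbounded factor when $P$, $1/r$ and $A/(rU)$ are all large, which is when communication limits mini-batch SGD. If $\delta\le L$ and $r\ge1/\sqrt P$, then $V\le A$, so non-IID data cost only a constant factor.

With IID data, the order $W$ can also be reached by mini-batch SGD on a subset of workers that pull more often. That changes the pulling process, and it is biased on non-IID data.

\subsection{No Pulling Rule Does Better than PRMC}
\begin{theorem}[lower bound]\label{th:lower}
In a sufficiently large dimension, depending only on the parameters, every pulling algorithm with ratio $r$ has
\begin{enumerate}
\item[(a)] error $\succeq\min\{L\Delta,\ A+U+\min\{W,S\}\}$ on some IID instance;
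\item[(b)] error $\succeq V$ on some instance satisfying Assumptions~\ref{a1}--\ref{a4}, provided $rT\ge1$ and $\delta\le L\sqrt P$.
\end{enumerate}
In (a), the noise has norm at most $\sigma$ and the stochastic gradients have norm at most $\sigma+\sqrt{L\Delta}$, almost surely.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

Thus the bounded-gradient assumption of~\cite{prlc}, with $G\ge\sigma+\sqrt{L\Delta}$, does not permit a better rate.

\begin{corollary}[minimax rate]\label{cor}
Consider the dimension-free minimax error of pulling algorithms with ratio $r$.
\begin{enumerate}
\item[(a)] If $r\ge\max\{1/P,1/T\}$ and $\delta\le L\sqrt P$, it is $\asymp\min\{L\Delta,\ A+U+W+V\}$.
\item[(b)] Over IID instances, for every $r$, it is $\asymp\min\{L\Delta,\ A+U+\min\{W,S\}\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Use Theorems~\ref{th:rate} and~\ref{th:lower} and the identity $W^3=S^2A/(rP)$. In (a), $A/(rP)\le A$. Hence $W\le\max\{A,S\}$, and so $W\le A+\min\{W,S\}$. In (b), if $W\le S$ then $A/(rP)\le W$. If $W>S$, use SGD on one worker.
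\end{proof}

\subsection{PRMC Tolerates a Lower Ratio than PRLC}
PRLC starts from $\omega^i_1=\omega_1$. With $g^i_t=g_i(\omega^i_t;\xi^i_t)$ and $\bar g_t=\frac1P\sum_ig^i_t$, it sets
\[
\omega_{t+1}=\omega_t-\eta\bar g_t,\qquad
\omega^i_{t+1}=\begin{cases}\omega_{t+1}&\text{independently with probability }r,\\ \omega^i_t-\eta g^i_t&\text{otherwise.}\end{cases}
\]
Let $\mathcal E(\eta)$ be the supremum of $\frac1T\sum_{t\le T}\E\|\nabla F(\omega_t)\|^2$ over IID instances satisfying Assumptions~\ref{a1}--\ref{a3}.

\begin{theorem}[PRLC without bounded gradients]\label{th:prlc}
If $0<\eta L\le1$ and $(1-r)\eta L\le r/4$, then
\[
\mathcal E(\eta)\le\frac{2\Delta}{\eta T}+\frac{L\eta\sigma^2}{P}+\frac{4(1-r)L^2\eta^2\sigma^2}{r}.
\]
\end{theorem}

\begin{theorem}[sharp rate of PRLC]\label{th:prlclow}
Let $r\le1/2$. Every $\eta\ge0$ satisfies
\[
\mathcal E(\eta)\succeq\min\{L\Delta,\ A+U+\min\{P^{1/3}W,S\}\}.
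\]
If also $T\ge L\Delta/(\sigma r)^2$, then $\inf_{\eta\ge0}\mathcal E(\eta)\asymp\min\{L\Delta,\ U+P^{1/3}W\}$.
\end{theorem}
\begin{proof}
Both theorems are proved in Appendix~\ref{app:prlc}.
\end{proof}

Theorem~\ref{th:prlc} covers every step size allowed in \eqref{eq:old}, because $(1-r)/(8(2-r))\le1/16$. For $r\le1/2$, the drift term of PRLC falls below the linear-speedup term $U$ only when $r\succeq\sqrt{P^3L\Delta/(\sigma^2T)}$. For PRMC, a ratio $P$ times smaller suffices.

\subsection{PRMC Scales Better than Synchronized Rounds}
\begin{theorem}\label{th:sync}
If all pulls of an algorithm occur in at most $rT$ iterations, then Theorem~\ref{th:lower}(a) holds with $A/r$ in place of $W$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

Up to logarithms, this is known for periodic rounds~\cite{thesis}. We include it to make the comparison exact. The term $A/r$ does not decrease with $P$, whereas $W$ and $V$ do. So no sharper analysis of Local SGD, SCAFFOLD or another method with $rT$ rounds can match PRMC in general.

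\section{Evaluations}\label{s:eval}
Our comparison is analytical; we report no experiments. Let $\epsilon^2$ be at most a small constant times $L\Delta$, and put $b=\sigma^2/\epsilon^2$. Assume IID data and $\max\{1/P,1/b\}\le r\le1/2$. The table gives the order of the number of iterations needed for error $\epsilon^2$, in units of $L\Delta/\epsilon^2$.

\begin{center}
\begin{tabular}{llc}
\toprule
Method & Iterations & $P=b=1/r$\\
\midrule
PRLC, bound \eqref{eq:old} with $G\asymp\sigma$ & $b/P+\sqrt b/r$ & $P^{3/2}$\\
PRLC, sharp (Theorem~\ref{th:prlclow}) & $b/P+\sqrt{b/r}$ & $P$\\
Best method with $rT$ rounds (Theorem~\ref{th:sync}) & $b/P+1/r$ & $P$\\
PRMC, optimal (Corollary~\ref{cor}) & $1+b/P+\sqrt{b/(rP)}$ & $\sqrt P$\\
\bottomrule
\end{tabular}
\end{center}

Non-IID data add $\delta/(Lr\sqrt P)$ to the last row. The entry $\sqrt P$ therefore remains valid for arbitrary $L$-smooth local losses.

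\section{Conclusion and Future Work}\label{s:con}
Independent random pulls are an optimal way to spend a pulling budget in the range of Corollary~\ref{cor}(a). Multiscale compensation attains the optimal rate, and local compensation does not.

Several questions remain. For non-IID data, our bounds need not match when $r<\max\{1/P,1/T\}$. The hard instance for $V$ uses the mean-square form of Assumption~\ref{a4}, so a bound on each worker separately might allow a smaller term. PRMC also needs the problem parameters, and we have not optimized its constants.

\appendix
\section{General Lemmas}
The two lemmas of this section are shared by the lower bounds for general algorithms.

Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. For $y\in\R^N$, with the convention $y_0=1$, define the \emph{links}
\[
H_j(y)=\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j),\qquad 1\le j\le N.
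\]
Put $H_I=\sum_{j\in I}H_j$ and $H=H_{\{1,\dots,N\}}$. We use three facts from~\cite{carmon}, as stated in~\cite[Lemma 2]{arj}:
\begin{itemize}
\item $H(0)-\inf H\le12N$;
\item $\|\nabla H(y)\|_\infty\le23$ for all $y$;
\item if $|y_N|\le1$, then some $j\ge1$ has $|y_j|\le1$ and $|\partial_jH(y)|>1$.
\end{itemize}
Directly from the definition,
\begin{equation}\label{eq:off}
|y_{j-1}|\le1/2\quad\Longrightarrow\quad\nabla H_j(y)=0 .
\end{equation}
The functions $\Psi,\Phi$ and their first two derivatives are bounded, and each coordinate enters at most two links. So every $H_I$ has bounded partial derivatives and a Lipschitz gradient, with universal constants.

For $v\in\R^M$, put $s(v)=(1+\|v\|^2/100)^{-1/2}$ and $\varphi(v)=100(1/s(v)-1)\ge0$. Then
\[
\rho:=\nabla\varphi=sv,\qquad J:=\nabla^2\varphi=s\,(\mathrm{Id}-\rho\rho^\top/100),\qquad s^2=1-\|\rho\|^2/100 .
\]
Thus $\|\rho\|\le10$ and $\|J\|\le1$. Since $s$ is $0.1$-Lipschitz and $\rho\rho^\top/100$ is $0.2$-Lipschitz, $J$ is $0.3$-Lipschitz.

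Given unit vectors $u_1,\dots,u_N\in\R^M$ and $x=(x_1,\dots,x_N)\in(\R^M)^N$, define
\[
y_j(x)=\langle u_j,\rho(x_j)\rangle,\qquad\Gamma_I(x)=H_I(y(x))+\frac12\sum_{j\in I}\varphi(x_j),\qquad\Gamma=\Gamma_{\{1,\dots,N\}}.
\]
Block $j$ of the gradient is
\begin{equation}\label{eq:grad}
\nabla_j\Gamma_I(x)=\pi_j\,J(x_j)u_j+\tfrac12\mathbf 1_{j\in I}\,\rho(x_j),\qquad\pi_j=\partial_jH_I(y(x)).
\end{equation}

\begin{lemma}\label{l:fun}
There is a universal $C_0\ge160$ such that every $\Gamma_I$ is $C_0$-smooth. Moreover, $\Gamma(0)-\inf\Gamma\le12N$ and $\|\nabla\Gamma\|\le28\sqrt N$. If $|y_N(x)|\le1$, then $\|\nabla\Gamma(x)\|\ge1/4$.
\end{lemma}
\begin{proof}
The map $x\mapsto y(x)$ is $1$-Lipschitz. Smoothness and the upper bound on the gradient follow from \eqref{eq:grad} and the bounds above. The gap bound follows from $\varphi\ge0=\varphi(0)$.

For the last claim, take $j$ with $|y_j|\le1$ and $1<|\pi_j|\le23$. With $s,\rho$ evaluated at $x_j$,
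\[
\nabla_j\Gamma=\pi_js\,u_j+c\rho,\qquad c=\tfrac12-\pi_jsy_j/100\in[0.27,0.73].
\]
If $\|\rho\|^2\ge2$, the component orthogonal to $u_j$ has norm $c(\|\rho\|^2-y_j^2)^{1/2}\ge0.27$. Otherwise $s\ge0.98$, and the component along $u_j$ has size $|\pi_js+cy_j|\ge0.25$.
\end{proof}

Now take a finite family of independent \emph{hidden vectors} $u_\beta$, each uniform on $\{\pm M^{-1/2}\}^M$. Each has its own block $x_\beta$ of variables and its own $y_\beta=\langle u_\beta,\rho(x_\beta)\rangle$. Let an integer $\kappa$ divide $M$, and split the coordinates of each $u_\beta$ into $\kappa$ equal \emph{pieces}.

Call an oracle \emph{labelled} if it has the following form. Each query receives a label from a finite set whose size does not depend on $M$. The label may depend on the hidden vectors in any way. The worker's index and the label determine a set of \emph{exposed} pieces. The answer is a function of the worker's index, the query point, the label and the exposed pieces.

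\begin{lemma}\label{l:guess}
For a labelled oracle and all large $M$, the following holds with probability at least $3/4$ for any pulling algorithm. Whenever a query or the output has $|y_\beta|>1/2$, its ancestors have exposed at least $B:=\kappa/1600$ pieces of $u_\beta$.
\end{lemma}
\begin{proof}
Condition on the seed. A \emph{record} lists $\mathcal S_1,\dots,\mathcal S_T$ and the labels of all queries. The number of records does not depend on $M$. For a fixed record, define its \emph{replay} by running the algorithm with the pulling sets and labels prescribed by that record.

By induction on time and transitivity, each replayed query point is a function of the pieces exposed by its ancestors. The record fixes which pieces these are. Suppose that fewer than $B$ of them belong to $u_\beta$. Their contribution to $y_\beta$ is at most $10\sqrt{B/\kappa}=1/4$ in absolute value. The other coordinates of $u_\beta$ are independent of the replayed point. By Hoeffding's inequality, their contribution exceeds $1/4$ in absolute value with probability at most $2e^{-M/3200}$.

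Take a union bound over records, queries and $\beta$. For large $M$, the total is at most $1/4$. The true run equals the replay of its own record, which proves the lemma.
\end{proof}

\section{Proofs for PRMC}
\begin{lemma}\label{l:time}
The timetable of Section~\ref{s:met} exists. The targets of the tasks $(j,a_j(k))$ with $2^j\le k+1$ sum to $\nabla F(x_k)$.
\end{lemma}
\begin{proof}
Reserve iterations level by level. Tasks of one level are disjoint in time. A level-$0$ task needs $2h$ of the $4h$ iterations in its second half. For $j\ge1$, the second half of a level-$j$ task has $4h2^j$ iterations, and it is tiled by $2^{j-1-l}$ tasks of each level $l<j$. These have reserved
\[
\sum_{l<j}2^{j-l}n_l\le h2^j\sum_{l\ge0}2^{-\lceil l/2\rceil}=3h2^j
\]
iterations. At least $h2^j\ge2n_j$ remain.

For the second claim, note that $a_0(k)=k$ and that $a_j(k)=0$ at the largest admissible $j$. At smaller $j$ we have $a_j(k)=2^jc$ with $c\ge1$. Then $a_{j+1}(k)=2^{j+1}(\lfloor(c+1)/2\rfloor-1)$, which is the largest multiple of $2^{j+1}$ strictly below $a_j(k)$. So the targets telescope.
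\end{proof}

\begin{lemma}\label{l:task}
If $h\ge1/(rP)$, then \eqref{eq:task} holds.
\end{lemma}
\begin{proof}
For $a=0$, the mean squared error is at most $\sigma^2/(Pn_j)$. Let $a>0$, and condition on the history before phase $a$. This fixes $x_a$ and $x_{a'}$; put $z=\|x_a-x_{a'}\|$. Workers join the team independently, each with a probability $p$ that satisfies
\[
1-p=(1-rw_j)^{4h2^j}\le e^{-q},\qquad q=4\theta_jw_j=\tfrac16\big(rh2^{j/2}+\min\{\theta_j^{3/2},\theta_j^{1/2}\}\big).
\]
Consequently
\begin{equation}\label{eq:p}
\frac{1-p}p\le\frac1{e^q-1}\le\min\Big\{\psi(\theta_j)^2,\frac6{rh}\Big\},\qquad(1-p)^P\le e^{-2^{j/2}/6}.
\end{equation}

Let $m\sim\mathrm{Bin}(P,p)$ be the size of the team. If $m=0$, the squared error is at most $L^2z^2$. Given $m\ge1$, the team is a uniform $m$-subset and its samples are fresh. By the variance formula for sampling without replacement and Assumption~\ref{a4}, the mean squared error is at most
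\[
\frac{P-m}{m(P-1)}\delta^2z^2+\frac{2\sigma^2}{mn_j}\le\frac{4\delta^2z^2}{P}\cdot\frac{P-m}{m+1}+\frac{4\sigma^2}{n_j(m+1)} .
\]
The identities $\binom Pm\frac{P-m}{m+1}=\binom P{m+1}$ and $\binom Pm\frac{P+1}{m+1}=\binom{P+1}{m+1}$ give
\[
\E\frac{P-m}{m+1}\le\frac{1-p}p,\qquad\E\frac1{m+1}\le\frac1{Pp}.
\]
Combining these with \eqref{eq:p} proves the claim.
\end{proof}

\section{Proofs for the Lower Bounds}\label{app:low}
Take $\omega_1=0$ and write $x=\lambda\omega/\alpha$, for scales $\lambda,\alpha>0$ chosen below. The function $\omega\mapsto(\alpha^2/\lambda)\Gamma(x)$ has gradient $\alpha\nabla\Gamma(x)$, smoothness $C_0\lambda$, and gap at most $12N\alpha^2/\lambda$.

To obtain finitely many labels, we round the coefficients in \eqref{eq:grad}. Let $\hat\pi_j$ be the unbiased random rounding of $\pi_j$ to its neighbours in $\mathbb Z/R$. Here $R$ is a large integer that does not depend on $M$. Grid points, including $0$, are left unchanged.

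By Markov's inequality, $Q\le2rPT$ with probability at least $1/2$. Call a run \emph{good} if this and the conclusion of Lemma~\ref{l:guess} both hold. A run is good with probability at least $1/4$. It suffices to bound $\|\nabla F(\hat\omega)\|^2$ from below on good runs, since averaging then gives one hard choice of the hidden vectors.

\subsection{Proof of Theorem~\ref{th:lower}(a)}
\emph{The instance.} For an integer $n\ge1$ chosen below, let
\[
N=2n,\qquad\lambda=\frac L{C_0},\qquad\alpha^2=\frac{L\Delta}{24C_0n},\qquad\kappa=\Big\lceil\frac{n\sigma^2}{L\Delta}\Big\rceil,\qquad F(\omega)=\frac{\alpha^2}\lambda\Gamma(x).
\]
Then $F$ is $L$-smooth with gap at most $\Delta$. The \emph{depth} of a query is $\ell=\max\{j\ge0:|y_j|>1/2\}$. By \eqref{eq:off}, $\pi_j=0$ for $j>\ell+1$.

The oracle draws $z$ uniformly from $\{1,\dots,\kappa\}$, independently of the rounding. It returns $\alpha$ times the vector \eqref{eq:grad} for $\Gamma$, with two changes. Every $\pi_j$ is replaced by $\hat\pi_j$. If $\ell<N$, the factor $u_{\ell+1}$ is replaced by $\kappa\Pi_zu_{\ell+1}$, where $\Pi_z$ projects onto piece $z$.

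This oracle is unbiased. Since $\|\kappa\Pi_zu_{\ell+1}-u_{\ell+1}\|^2=\kappa-1$ and $|\hat\pi_j|\le23$, its noise has norm at most
\[
\alpha\sqrt N/R+23\alpha\sqrt{\kappa-1}\le\alpha\sqrt N/R+23\sigma/\sqrt{3840}\le\sigma
\]
for large $R$. Also $\|\nabla F\|\le28\alpha\sqrt N\le\sqrt{L\Delta}$. The oracle is labelled by $(\ell,z,\hat\pi)$. It exposes all pieces of $u_1,\dots,u_\ell$ and one piece of $u_{\ell+1}$.

\emph{Each advance needs $B$ queries.} On a good run, we claim:
\begin{equation}\label{eq:claim}
\text{a query of depth at least $j\ge1$ has at least $B$ ancestors of depth exactly $j-1$.}
\end{equation}
Among the query and its ancestors, take an earliest one whose depth $j'$ is at least $j$. Its own ancestors have depth at most $j-1$, yet they expose at least $B>0$ pieces of $u_{j'}$. This forces $j'=j$, and at least $B$ of them must have depth $j-1$. Transitivity gives \eqref{eq:claim}.

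\emph{Counting pulls.} Suppose that the output of a good run has depth $N$. Let $t_j$ be the first time at which depth at least $j$ occurs. By \eqref{eq:claim}, $1=t_0<t_1<\dots<t_N\le T+1$. For the $n$ even values $j<N$, let $I_j=[t_j,t_{j+2})$, and let $Q_j$ count the pulls in these iterations.

By \eqref{eq:claim}, at least $B$ queries of depth $j+1$ are made during $I_j$. Hence $P|I_j|\ge B$. If all of them are made by workers who pull during $I_j$, then $Q_j|I_j|\ge B$. Otherwise one of them is made by a worker who does not pull during $I_j$. That query has at least $B$ ancestors of depth $j$. None of them precedes $t_j$, so they are all queries of the same worker, and $|I_j|\ge B$. In both cases,
\begin{equation}\label{eq:win}
(1+Q_j)\,|I_j|\ge B .
\end{equation}
The windows are disjoint. Summing over them, and applying Cauchy--Schwarz to \eqref{eq:win}, gives
\[
T\ge n,\qquad PT\ge nB,\qquad(n+Q)T\ge n^2B .
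\]

\emph{Choice of $n$.} Recall that $B\ge n\sigma^2/(1600L\Delta)$. The first two inequalities give $L\Delta/n\ge A$ and $L\Delta/n\ge U/40$. The third gives $L\Delta/n\ge S/57$ if $Q\le n$, and $L\Delta/n\ge W/19$ if $n<Q\le2rPT$. Thus
\[
L\Delta/n\ge\mathcal R/60,\qquad\mathcal R=\max\{A,U,\min\{W,S\}\}.
\]
This fails for $n=\lfloor60L\Delta/\mathcal R\rfloor+1$. With that choice, the output of every good run has $|y_N|\le1/2$. Lemma~\ref{l:fun} gives
\[
\|\nabla F(\hat\omega)\|^2\ge\alpha^2/16\succeq L\Delta/n\succeq\min\{L\Delta,\mathcal R\},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{th:sync}}
The algorithm has ratio $r$, so the preceding argument applies up to \eqref{eq:win}. If $n<2rT$, then $L\Delta/n\ge A/(2r)$. Otherwise at least $n/2$ windows contain no pull. Then \eqref{eq:win} gives $T\ge nB/2$, so $L\Delta/n\ge S/57$. Conclude as before, with $A/r$ in place of $W$. \qed

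\subsection{Proof of Theorem~\ref{th:lower}(b)}
\emph{The instance.} Assume $\delta>0$. Form $m=\lfloor P/2\rfloor\ge P/3$ pairs of workers, and give a leftover worker the zero loss. Pair $c$ has its own variables $x^c\in(\R^M)^N$ and its own hidden vectors, which define functions $\Gamma^c_I$. Set
\[
N=\lceil12rT\rceil+1\le14rT,\qquad\lambda=\frac{\delta}{C_0\sqrt{2P}},\qquad\alpha^2=\frac{\lambda\Delta}{12Nm},\qquad\kappa=1 .
\]
The workers of pair $c$ have the losses $P(\alpha^2/\lambda)\Gamma^c_I(x^c)$. One of them \emph{owns} the set $I$ of odd links, and the other owns the set of even links. Then $F=(\alpha^2/\lambda)\sum_c\Gamma^c(x^c)$ has gap at most $\Delta$ and smoothness $C_0\lambda\le L$. Moreover,
\[
\frac1P\sum_i\|\nabla f_i(\omega)-\nabla f_i(\omega')\|^2\le2PC_0^2\lambda^2\|\omega-\omega'\|^2=\delta^2\|\omega-\omega'\|^2,
\]
which implies Assumption~\ref{a4}.

The oracle returns $P\alpha$ times \eqref{eq:grad}, with $\hat\pi$ in place of $\pi$. Its noise has norm at most $P\alpha\sqrt N/R\le\sigma$ for large $R$. It is labelled by $\hat\pi$, and it exposes those vectors $u_j$ of the worker's own pair for which $\hat\pi_j\ne0$.

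\emph{Each link needs a pull.} Fix a good run and a pair. Call a query \emph{$j$-first} if it exposes $u_j$ and none of its ancestors does. Such a query has $|y_j|\le1/2$ by Lemma~\ref{l:guess}, and it has $\pi_j\ne0$. By \eqref{eq:off}, its worker owns link $j$, and $|y_{j-1}|>1/2$. If $j\ge2$, some ancestor therefore exposes $u_{j-1}$. An earliest such ancestor is $(j-1)$-first, so it belongs to the other worker of the pair.

Let $s_j$ be the first iteration in which $u_j$ is exposed. A query that exposes $u_j$ in iteration $s_j$ is $j$-first. So, for $j\ge2$, the owner of link $j$ pulls in an iteration of $[s_{j-1},s_j)$. Exposing $u_N$ thus costs the pair at least $N-1\ge12rT$ pulls.

Since $Q\le2rPT$, at most $P/6\le m/2$ pairs expose $u_N$. For every other pair, the output has $|y_N|\le1/2$. Lemma~\ref{l:fun} gives
\[
\|\nabla F(\hat\omega)\|^2\ge\frac m2\cdot\frac{\alpha^2}{16}=\frac{\lambda\Delta}{384N}\succeq V,
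\]
as required. \qed

\section{Proofs for PRLC}\label{app:prlc}
Put $e^i_t=\omega^i_t-\omega_t$. Then $e^i_1=0$, and
\begin{equation}\label{eq:e}
e^i_{t+1}=\begin{cases}0&\text{with probability }r,\\ e^i_t-\eta(g^i_t-\bar g_t)&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Proof of Theorem~\ref{th:prlc}}
Let $Y_t=\frac1P\sum_i\E\|e^i_t\|^2$ and $\bar d_t=\frac1P\sum_i\nabla F(\omega^i_t)$. The mean minimizes the sum of squared distances, so
\[
\sum_i\|\nabla F(\omega^i_t)-\bar d_t\|^2\le\sum_i\|\nabla F(\omega^i_t)-\nabla F(\omega_t)\|^2\le L^2\sum_i\|e^i_t\|^2 .
\]
For the same reason, centring the noise vectors does not increase their total second moment. The noise has conditional mean zero, so \eqref{eq:e} gives
\[
Y_{t+1}\le(1-r)\big[(1+\eta L)^2Y_t+\eta^2\sigma^2\big].
\]
Here $(1-r)(1+\eta L)^2\le1-r+3(1-r)\eta L\le1-r/4$. Therefore $Y_t\le4(1-r)\eta^2\sigma^2/r$ for all $t$. Smoothness and $\eta L\le1$ give
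\[
\E F(\omega_{t+1})\le\E F(\omega_t)-\frac\eta2\E\|\nabla F(\omega_t)\|^2+\frac\eta2\E\|\bar d_t-\nabla F(\omega_t)\|^2+\frac{L\eta^2\sigma^2}{2P}.
\]
Since $\E\|\bar d_t-\nabla F(\omega_t)\|^2\le L^2Y_t$, summing over $t$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:prlclow}}
We have $\mathcal E(0)=2L\Delta$, so let $\eta>0$. Put $\beta=\min\{\eta L,1\}$, $\mu=\beta/\eta\le L$ and $W_1=P^{1/3}W=(A^2\sigma^2/r)^{1/3}$. We use three kinds of one-dimensional instances.

\emph{Optimization term.} Take $F(x)=\mu_0x^2/2$ with $F(\omega_1)=\Delta$ and no noise. PRLC is then gradient descent. For $\mu_0=L$, the first iterate gives $\mathcal E(\eta)\ge2A$. For $\mu_0=\min\{L,1/(2\eta T)\}$, all iterates satisfy $|\omega_t|\ge|\omega_1|/2$, so $\mathcal E(\eta)\ge\mu_0\Delta/2$. Together these give $\mathcal E(\eta)\succeq\min\{L\Delta,A/\beta\}$. This settles the case $\beta T<8$. From now on $\beta T\ge8$, so $\mathcal E(\eta)\succeq A/\beta$.

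\emph{Variance term.} Take $F(x)=\mu x^2/2$, $\omega_1=0$, and additive noise $\xi^i_t\sim N(0,\sigma^2)$. Given the pulls, $\omega_t=-\eta\sum_{s<t}\sum_ic_{s,i}\xi^i_s$ with deterministic coefficients. If all workers receive the same noise, all models coincide. Hence $\sum_ic_{s,i}=(1-\beta)^{t-1-s}$. By Cauchy--Schwarz, for $t-1\ge1/\beta$,
\[
\E F'(\omega_t)^2\ge\frac{\beta^2\sigma^2}P\sum_{l=0}^{t-2}(1-\beta)^{2l}\ge\frac{\beta\sigma^2}{4P}.
\]
At least half of the iterations qualify, so $\mathcal E(\eta)\succeq\beta\sigma^2/P$.

\emph{Drift term.} Keep this noise and starting point, and take $F'(x)=\mu(3x+|x|)/4$. Let
\[
k=\lfloor\min\{1/r,1/\beta\}\rfloor,\qquad b_t=\E|\omega^1_t|,\qquad m_t=-\E\omega_t .
\]
Note that $1\le k\le T/8$. With probability $(1-r)^k\ge1/4$, independently of the noise, worker $1$ does not pull in iterations $t,\dots,t+k-1$. On that event,
\[
\eta\Big|\sum_{s=t}^{t+k-1}\xi^1_s\Big|\le|\omega^1_t|+|\omega^1_{t+k}|+\beta\sum_{s=t}^{t+k-1}|\omega^1_s| .
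\]
Taking expectations gives $\frac14\eta\sigma\sqrt{2k/\pi}\le b_t+b_{t+k}+\beta\sum_{s=t}^{t+k-1}b_s$. Sum this over $t\le\lceil T/4\rceil$. All indices are at most $T/2$, and each $b_s$ has total coefficient at most $3$. Thus
\begin{equation}\label{eq:spread}
\sum_{s\le T/2}b_s\ge T\eta\sigma\sqrt k/64 .
\end{equation}

By symmetry between the workers, $\E(g^1_t-\bar g_t)=0$. So \eqref{eq:e} gives $\E\omega^1_t=\E\omega_t$. Consequently
\[
m_1=0,\qquad m_{t+1}=(1-3\beta/4)\,m_t+\beta b_t/4 .
\]
Solving this recursion and using $\beta T\ge8$,
\[
\sum_{t\le T}m_t=\frac13\sum_{s<T}b_s\big(1-(1-3\beta/4)^{T-s}\big)\ge\frac14\sum_{s\le T/2}b_s .
\]
Since $|F'(x)|\ge\mu|x|/2$, Jensen's inequality and \eqref{eq:spread} yield
\[
\mathcal E(\eta)\ge\frac{\mu^2}4\Big(\frac1T\sum_{t\le T}m_t\Big)^2\succeq\beta^2\sigma^2k\succeq\sigma^2\min\{\beta^2/r,\beta\}.
\]

\emph{Conclusion.} The three instances give
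\[
\mathcal E(\eta)\succeq\frac A\beta+\frac{\beta\sigma^2}P+\sigma^2\min\Big\{\frac{\beta^2}r,\beta\Big\}\succeq A+U+\min\{W_1,S\},
\]
by $\beta\le1$ and the AM--GM inequality. This proves the lower bound.

If $T\ge L\Delta/(\sigma r)^2$, then $A/r\le S$. Since $W_1^3=(A/r)S^2$, we get $A/r\le W_1\le S$. Theorem~\ref{th:prlc} with $\eta L=\min\{r/4,A/U,A/W_1\}$ gives
\[
\mathcal E(\eta)\le8A/r+3U+6W_1\preceq U+W_1 .
\]
Together with $\mathcal E(0)=2L\Delta$, this matches the lower bound. \qed

\end{document}
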